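\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\He}{He}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tO}{\widetilde O}

\title{A sharp threshold for community detection in Poisson factor models with infinitely many communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

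\begin{document}
\maketitle

\begin{abstract}
Poisson factor models built on completely random measures describe a network through infinitely many overlapping communities. We determine which of them can be learned from one directed count or binary network on $n$ nodes generated by the model. The affiliations are gamma distributed with a known shape $\alpha$, and the community weights $r_k$ are positive and summable, with an arbitrary prior. There is a constant $\lambda_c$, given by a variational formula in terms of the weights, with the following property. Let $\alpha r_k\sqrt n\to\lambda$. If $\lambda<\lambda_c$, no procedure finds the members of community $k$ better than chance. If $\lambda>\lambda_c$, a single draw from the posterior contains a community that does. Consistent recovery is possible if and only if $\lambda=\infty$. The constant reduces to a spectral formula exactly when $\alpha\ge2$. Of the $K_n$ active communities, asymptotically one quarter lie above the threshold under the gamma process, and a number of order $K_n^{1/4}$ under the generalized gamma process with index $\sigma\in(0,1)$.
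\end{abstract}

\section{Introduction}

Poisson factorization is a standard probabilistic approach to overlapping community detection \citep{Ball2011}. Its nonparametric form was developed by \citet{Zhou2015} for the gamma process and by \citet{Ayed2019} for general completely random measures (CRMs). The number of interactions from node $i$ to node $j$ is modelled as
\begin{equation}\label{eq:model}
A_{ij}\sim\Poisson(\Lambda_{ij}),\qquad \Lambda_{ij}=\sum_{k=1}^\infty r_kv_{ik}v_{jk},\qquad 1\le i,j\le n,
\end{equation}
where $r_k$ is the weight of community $k$ and $v_{ik}$ the affiliation of node $i$ to it. Each interaction can be attributed to one term of the sum, and a community is \emph{active} if it produces at least one. \citet{Ayed2019} showed that the number $K_n$ of active communities can grow like $\log n$ or like $n^{2\sigma}$, for any $\sigma\in(0,1)$. They also gave a sampler targeting the exact posterior and used it to extract communities from real networks.\smallskip

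The number $K_n$ is a property of the latent variables. It does not tell us how many communities can be found from the network. Nor does it tell us whether the communities in a posterior draw correspond to true ones, rather than to mixtures of them. Both questions matter as soon as the output of the sampler is interpreted.\smallskip

In this paper we answer both for the model \eqref{eq:model} and its binary version. We assume that the model is well specified, that the affiliations are $\Gam(\alpha,1)$ with $\alpha$ known, and that the weights are positive and summable. Detection then has a sharp threshold at the weight
\[
r=\frac{\lambda_c}{\alpha\sqrt n}.
\]
A community whose weight is smaller by a fixed factor cannot be detected, even by a procedure allowed $e^{o(n)}$ guesses. A community whose weight is larger by a fixed factor overlaps one of the communities of a posterior draw. For $\alpha\ge2$, and only then, $\lambda_c^{-2}$ is twice the norm of an integral operator whose kernel is the Fisher information of an entry of the network. The threshold gives the asymptotic number of detectable communities, including the leading constant. It is $K_n/4$ for the gamma process, and of order $K_n^{1/4}$ for the generalized gamma process (GGP) with $\sigma\in(0,1)$. These results concern the exact posterior and make no claim about computing time.\smallskip

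Section~\ref{sec:model} sets up the model and the notion of detection, and reviews earlier work. Section~\ref{sec:results} states the results, first for general weights and then for CRMs. Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

\section{Statistical model and detection problem}\label{sec:model}

\subsection{General construction}

The weights $r=(r_k)_{k\ge1}$ have any prior distribution such that, almost surely,
\begin{equation}\label{eq:A}
r_1\ge r_2\ge\cdots>0\quad\text{and}\quad\sum_{k\ge1}r_k<\infty.\tag{A}
\end{equation}
This covers the ranked jumps of a CRM with any infinite L\'evy measure, mixtures of such priors over hyperparameters, and fixed sequences. The affiliations $v_{ik}$ are independent of $r$ and iid from $F=\Gam(\alpha,1)$, where $\alpha>0$ is fixed. Write $v_k=(v_{1k},\ldots,v_{nk})^\intercal$, $G=(r_k,v_k)_{k\ge1}$ and $\Lambda=\sum_kr_kv_kv_k^\intercal$.

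Given $G$, the entries $A_{ij}$, $1\le i,j\le n$, are independent. We treat two observation models together, and denote by $\mu(t)$ and $J(t)$ the mean and the Fisher information of an entry with rate $t$:
\[
\begin{array}{llll}
\text{count data:}&A_{ij}\sim\Poisson(\Lambda_{ij}),&\mu(t)=t,&J(t)=1/t;\\[2pt]
\text{binary data:}&A_{ij}\sim\Ber(1-e^{-\Lambda_{ij}}),&\mu(t)=1-e^{-t},&J(t)=1/(e^t-1).
\end{array}
\]
In both cases $J=\dot\mu/\mu$. A \emph{posterior draw} $G'=(r'_l,v'_l)_{l\ge1}$ is sampled from the law of $G$ given $A$, using independent randomness.

\subsection{Measuring detection}

Call the set $\{i:v_i>s\}$ a core of the affiliation vector $v$. The overlap of $v,w\in\mathbb R^n$ is the largest excess over chance in the intersection of two cores:
\[
\ov(v,w)=\sup_{s,t}\left\{\frac{\#\{i:v_i>s,\ w_i>t\}}{n}-\frac{\#\{i:v_i>s\}}{n}\cdot\frac{\#\{i:w_i>t\}}{n}\right\}.
\]
It is nonnegative, and $\ov(v_k,w)\to0$ in probability if $w$ is independent of $v_k$.

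Communities carry no labels, so a procedure returns several vectors. A \emph{list estimator} is a set $\mathcal L_n\subset\mathbb R^n$, of cardinality at most a deterministic $e^{o(n)}$, computed from $A$, the weights and independent randomness. The $n$ largest communities of a posterior draw form a list estimator that does not use the true weights.

\subsection{Related work}

Sharp detection thresholds have been studied extensively for stochastic block models \citep{Decelle2011,Abbe2018}. \citet{Hopkins2017} treat a fixed number of overlapping communities, and \citet{Chin2025} a growing number of disjoint ones. For the model of \citet{Zhou2015}, \citet{Ohama2017} examine how the prior shrinks the number of components. We know of no earlier detection threshold for that model or for the model of \citet{Ayed2019}.

The closest results concern spiked matrix models. \citet{Lelarge2019} obtain the fundamental limits at fixed rank. \citet{Behne2022} treat rank one with blockwise constant Gaussian noise variances, and we use their formula as an input. \citet{Guionnet2022} treat inhomogeneous channels and show the role of the norm of the Fisher information. Their formula requires this kernel to be positive semidefinite, which need not hold here. Our passage to Gaussian noise follows their Lindeberg argument and that of \citet{Krzakala2016}. For growing rank, \citet{Reeves2020} gives a matrix-valued variational formula up to a small power of $n$. \citet{Barbier2024} reduce the mutual information to the rank-one formula for $o(\sqrt{\log n})$ centred spikes of equal strength, under additional regularity hypotheses.

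The model \eqref{eq:model} differs from these in several ways. The number of spikes near the threshold can be polynomial in $n$, the spikes are not centred, and the noise level is itself determined by the unknown communities. Moreover, our statements concern individual communities and not the matrix $\Lambda$.

\section{Asymptotic properties}\label{sec:results}

\subsection{General model}

Let $U$ be a $\Gam(\alpha,1)$ variable standardized to mean $0$ and variance $1$, and let $Z$ be an independent standard Gaussian. Let $\psi(s)$ be the Kullback--Leibler divergence of the law of $\sqrt s\,U+Z$ from that of $Z$, and set
\[
\varphi(h)=\sup_{s\ge0}\{sh-2\psi(s)\},\qquad 0\le h\le1.
\]
Given the weights, let $\cJ$ be the integral operator on $L^2(F^{\otimes\mathbb N})$ with kernel $J(\sum_kr_ka_ka'_k)$, where $a$ and $a'$ are the affiliation sequences of two nodes. It is almost surely Hilbert--Schmidt. Define
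\begin{equation}\label{eq:lc}
\lambda_c^2=\inf_h\frac{\int\varphi(h)\,dF^{\otimes\mathbb N}}{\langle h,\cJ h\rangle},\qquad\lambda_\star^2=\frac1{2\|\cJ\|},
\end{equation}
where the infimum is over nonzero measurable functions $h$ with values in $[0,1]$. Both constants are functions of the weights.

A sequence $X_n$ is \emph{bounded away from zero in probability} if $\lim_{c\downarrow0}\limsup_n\P(X_n\le c)=0$. A statement holds \emph{on} an event if it holds conditionally on that event, whenever the event has positive probability.

\begin{theorem}\label{th:main}
Assume \eqref{eq:A}, with count or binary data. Let $k_n$ be indices, possibly depending on the weights, such that $\alpha r_{k_n}\sqrt n\to\lambda\in[0,\infty]$ almost surely. Let $G'$ be a posterior draw.
\begin{enumerate}[(i)]
\item On $\{\lambda<\lambda_c\}$, every list estimator satisfies $\max_{w\in\mathcal L_n}\ov(v_{k_n},w)\to0$ in probability.
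\item On $\{\lambda>\lambda_c\}$, the overlap $\max_{l\le n}\ov(v_{k_n},v'_l)$ is bounded away from zero in probability.
\item On $\{\lambda=\infty\}$, $\min_{l\le n}|v_{k_n}-v'_l|^2/n\to0$ in probability, where $|\cdot|$ is the Euclidean norm.
\item On $\{\lambda<\infty\}$, for every list estimator, $\min_{w\in\mathcal L_n}|v_{k_n}-w|^2/n$ is bounded away from zero in probability.
\end{enumerate}
\end{theorem}

The threshold is not that of the problem in which the other communities are known. In that problem, with count data, the residual degree of node $i$ has mean about $\lambda\sqrt n\,v_{ik}$ and variance of order $n$, so it is informative for every $\lambda>0$. The proof of (i) shows that the uncertainty about infinitely many other communities hides this signal. What remains is one centred spike in noise with Fisher information $J(\Lambda_{ij})$.

The proof of (ii) has two steps. Relative to a posterior draw, the data look like pure noise. A change of measure shows that, above $\lambda_c$, this is only possible if the draw has absorbed part of the community, which locates the community near a subspace of dimension $o(n)$. We then show that it cannot be spread thinly over many communities of the draw. Its affiliations have an exponential tail, which a combination with small coefficients cannot reproduce. This is a quantitative use of the non-Gaussianity principle behind independent component analysis \citep{Comon1994}.

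\begin{theorem}\label{th:spectral}
Under \eqref{eq:A}, almost surely,
\[
\sqrt{\frac{\alpha}{\alpha+1}}\;\lambda_\star\le\lambda_c\le\lambda_\star,
\]
and $\lambda_c=\lambda_\star$ if and only if $\alpha\ge2$.
\end{theorem}

For $\alpha\ge2$, the detection boundary is therefore $2n\alpha^2r_k^2\|\cJ\|=1$, a formula of Kesten--Stigum type. The ratio $\alpha/(\alpha+1)$ is the limiting cosine between two affiliation vectors \citep[Section 3.2]{Ayed2019}, so the formula is exact precisely when that cosine is at least $2/3$. The condition $\alpha<2$ reads $(\E U^3)^2>2$, which is the local criterion of \citet{Lesieur2017} for a discontinuous transition. Equality for $\alpha\ge2$ needs a bound at every signal-to-noise ratio, which we derive from the Stein identity of the gamma law.

\subsection{Specific case of CRMs and the GGP}

Let the weights be the ranked points of a Poisson process whose mean measure $\rho$ is an infinite L\'evy measure. Suppose that $\overline\rho(x)=\rho((x,\infty))\sim x^{-\sigma}\ell(1/x)$ as $x\to0$, with $\sigma\in[0,1)$ and $\ell$ slowly varying. By \citet[Propositions 3.1 and 3.2]{Ayed2019}, $K_n\sim\Gamma(1-\sigma)\alpha^{2\sigma}n^{2\sigma}\ell(n^2)$ in probability. Define the number of detectable communities by
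\[
K_n^\star=\#\{k:\alpha r_k\sqrt n>\lambda_c\}.
\]

\begin{corollary}\label{cor}
Almost surely, $K_n^\star\sim(\alpha/\lambda_c)^\sigma n^{\sigma/2}\ell(\sqrt n)$. Let $k_n/K_n^\star\to t$ almost surely. Then conclusion (i) of Theorem~\ref{th:main} holds if $t>1$, and conclusion (ii) holds if $t<1$. Conclusion (iii) holds if $t=0$, and for every $t<1$ when $\sigma=0$.
\end{corollary}

For the GGP, $\rho(dr)=\kappa\,\Gamma(1-\sigma)^{-1}r^{-1-\sigma}e^{-\tau r}dr$, and we obtain
\[
\begin{array}{lll}
\sigma=0:&K_n\sim2\kappa\log n,&K_n^\star\sim\dfrac\kappa2\log n;\\[8pt]
0<\sigma<1:\quad&K_n\sim\dfrac{\kappa\alpha^{2\sigma}}{\sigma}\,n^{2\sigma},\quad&K_n^\star\sim\dfrac{\kappa}{\sigma\Gamma(1-\sigma)}\Big(\dfrac{\alpha}{\lambda_c}\Big)^\sigma n^{\sigma/2}.
\end{array}
\]
Under the gamma process, the community of rank about $tK_n$ is recovered consistently if $t<1/4$ and cannot be detected if $t>1/4$. For $\sigma>0$, the ratio $K_n^\star/K_n^{1/4}$ has a finite positive limit.

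\section{Discussion}\label{sec:discussion}

When the model is correct, the posterior finds each community down to the limit that applies to all procedures, without being told the weights. Most active communities nevertheless lie below that limit. The number of active communities should therefore not be read as the number of groups that the data have identified.

We have not treated the critical case $\lambda=\lambda_c$, an unknown $\alpha$, or the sparse variants proposed by \citet{Ayed2019}. We have also not computed the limiting overlap above the threshold. Finally, for $\alpha<2$ and $\sigma>0$, a positive fraction of the detectable communities have $\lambda_c<\lambda<\lambda_\star$. The analogous range in spiked matrix models is believed to be computationally hard \citep{Lesieur2017}. Whether Markov chain samplers find these communities in reasonable time is open.

\appendix
\section{Proofs}\label{sec:proofs}

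Write $k=k_n$, $u_l=(v_l-\alpha\one)/\sqrt\alpha$, $v=v_k$, $u=u_k$ and $\Lambda^0=\Lambda-r_kvv^\intercal$. Entries of $u$ and $v$ are indexed by $i,j$, and communities by $k,l$. The vector $u$ is independent of $(r,\Lambda^0)$, and its law is denoted by $\pi$. The set
\[
\cT=\{x\in\mathbb R^n:\max_i|x_i|\le\log^2n,\ |x|^2\le2n\}
\]
satisfies $\pi(\cT)\to1$. Scalar functions act on matrices entrywise, $\circ$ is the entrywise product, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\E_r$ and $\P_r$ for conditioning on the weights, and ``whp'' for ``with probability tending to one''. A quantity is $\tO(n^a)$ if, for each $\epsilon>0$, it is whp at most $n^{a+\epsilon}$ in absolute value, uniformly in its indices.

Objects built from $G'$ carry a prime. The pair $(G',A)$ has the same law as $(G,A)$, so every bound in probability for one holds for the other. Some tuning parameters below depend on the true weights but are used in functions of $G'$. They are chosen from a countable set, so it suffices to fix their values and argue on the event that these values are suitable.

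\subsection{Technical lemmas}

Given the weights, $\Lambda_{ij}$ has finite moments of all positive orders, by Minkowski's inequality. It also has finite moments of all negative orders, because $\Lambda_{ij}\ge Lr_L\prod_{l\le L}(v_{il}v_{jl})^{1/L}$ for every $L$. If $\lambda<\infty$, then $k\to\infty$, and the same bounds hold for $\Lambda^0_{ij}$ for large $n$. In particular $\Lambda_{ij}$ and $1/\Lambda_{ij}$ are $\tO(1)$. Since $J(t)\le1/t$, the kernel of $\cJ$ lies in every $L^p$, $p<\infty$. Put $\bar J=\E_rJ(\Lambda_{12})$.

We use three standard results.
\begin{itemize}
\item An $n\times n$ matrix $X$ with independent centred entries satisfies $\E\|X\|\le C\sqrt n\max_{ij}(\E X_{ij}^4)^{1/4}$ \citep{Latala2005}.
\item For $n$ iid observations, the empirical frequencies over a class of sets of VC dimension $d$ deviate uniformly from the probabilities by at most $C\sqrt{d/n}$ in expectation \citep[Section 8.3]{Vershynin2018}.
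\item The Schur norm $\|X\|_S=\sup_{\|Y\|\le1}\|X\circ Y\|$ of a positive semidefinite matrix equals $\max_iX_{ii}$ \citep[Chapter 1]{Bhatia2007}.
\end{itemize}
By its definition, the Schur norm is submultiplicative for $\circ$ and dominates every entry. Also $\|X\|_*=\sup_{\|Y\|\le1}\one^\intercal(X\circ Y)\one\le n\|X\|_S$.

A family of subspaces of $\mathbb R^n$ is \emph{small} if it has $e^{o(n)}$ members, each of dimension $o(n)$, with deterministic bounds. The unit vectors in its union then have a $\delta_n$-net of cardinality $e^{o(n)}$, for some $\delta_n\to0$. Let $P_V$ denote the orthogonal projection on $V$.

\begin{lemma}\label{lem:small}
If a small family $\mathfrak V$ is independent of $u$, then $\max_{V\in\mathfrak V}|P_Vu|=o_P(\sqrt n)$.
\end{lemma}

\begin{proof}
Split each $u_i$ into a bounded centred part and a centred part of variance at most $\epsilon^2$. The second vector has norm at most $2\epsilon\sqrt n$ whp. By Hoeffding's inequality, the inner product of the first with a fixed unit vector exceeds $\epsilon\sqrt n$ with probability at most $e^{-cn}$. Take a union bound over the net.
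\end{proof}

For $b=(b_0,\ldots,b_m)$, set $f_b(i)=b_0+\sum_{l=1}^mb_lu_{il}$ and $X_b=b_0+\sum_{l=1}^mb_lU_l$, where the $U_l$ are independent copies of $U$. Since $\E X_b^2=|b|^2$ and $\E X_b^4\le C|b|^4$, the Paley--Zygmund inequality gives $c_0=c_0(\alpha)\in(0,1)$ with
\begin{equation}\label{eq:PZ}
\P(|X_b|\ge|b|/2)\ge c_0.
\end{equation}

\begin{lemma}\label{lem:geom}
There is a deterministic sequence $m=m_n$, with $n^{2/3}\le m=o(n)$, such that the following hold.
\begin{enumerate}[(a)]
\item There is a matrix $R$ with $\|R\|=o_P(\sqrt n)$ such that, for all $\xi\in\mathbb R^n$, $\Lambda\xi=f_b+R\xi$, where $b_l=\sqrt\alpha\,r_l\langle v_l,\xi\rangle$ for $1\le l\le m$.
\item Over any deterministic set of order $n$ nodes, the frequency of $\{f_b(i)\in[s,t]\}$ differs from its probability by $o_P(1)$, uniformly in $b,s,t$. Given the weights, this remains true after intersecting with any one event concerning the affiliations of node $i$.
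\item Whp, $\sum_{i\in N}f_b(i)^2\ge c_0n|b|^2/16$ for all $b$ and all sets $N$ of at least $(1-c_0/2)n$ nodes.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (a) holds with $R=\sqrt\alpha\sum_{l>m}r_lu_lv_l^\intercal$. The off-diagonal entries of $R$ are sums of independent centred terms, so
\[
n^{-1}\E_r\|R\|_F^2\le Cn\sum_{l>m}r_l^2+C\Big(\sum_{l>m}r_l\Big)^2.
\]
Under \eqref{eq:A}, $lr_l\to0$. The right side therefore tends to zero almost surely when $m=\lceil\delta n\rceil$, for each $\delta>0$. It still tends to zero in probability if $\delta=\delta_n\to0$ slowly enough. The class of sets in (b) has VC dimension $O(m)=o(n)$. Part (c) follows from (b) and \eqref{eq:PZ}.
\end{proof}

We next compare the truth with a posterior draw. Fix a level $B>0$, and define $D=\Lambda'-\Lambda$ and
\[
W_{ij}=\frac{A_{ij}-\mu(\Lambda_{ij})}{\dot\mu(\Lambda_{ij})}\,\one\{\Lambda_{ii}\le2B,\ \Lambda_{jj}\le2B\}.
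\]
Where the indicator equals one, $\Lambda_{ij}\le2B$, and $W_{ij}$ is a centred Poisson variable or a bounded centred variable, with variance $1/J(\Lambda_{ij})$. For these entries and all real $t$,
\begin{equation}\label{eq:mgf}
\log\E[e^{tW_{ij}}\mid G]\le\frac{t^2}{2J(\Lambda_{ij})}+C_B|t|^3e^{C_B|t|}.
\end{equation}
By Lata{\l}a's bound, $\|W\|$ and $\|W'\|$ are $O_P(\sqrt n)$. Call a random set $\cN\subset\{i:\Lambda_{ii}\le B\}$ \emph{admissible} for $G'$ if it omits only $o_P(n)$ of these nodes, and the restriction of $D$ to $\cN\times\cN$ has Schur norm $o_P(1)$. Removing $o_P(n)$ further nodes preserves admissibility.

\begin{lemma}\label{lem:compare}
Admissible sets exist. An admissible set $\cN$ differs in $o_P(n)$ nodes from $\{i:\Lambda'_{ii}\le B\}$ and, if $\lambda<\infty$, from $\cN^0=\{i:\Lambda^0_{ii}\le B\}$. After restriction to $\cN\times\cN$,
\[
\|D\|=O_P(\sqrt n),\qquad\|D-W+W'\|=o_P(\sqrt n).
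\]
\end{lemma}

\begin{proof}
We first show that $\|D\|_*=o_P(n)$. Taking traces gives $\|D\|_*=O_P(n)$. Lata{\l}a's bound, applied to $A-\mu(\Lambda)$ and $A-\mu(\Lambda')$, gives $\|\mu(\Lambda')-\mu(\Lambda)\|=\tO(\sqrt n)$. Hence
\[
\sum_{ij}D_{ij}\{\mu(\Lambda'_{ij})-\mu(\Lambda_{ij})\}=\tO(n^{3/2}).
\]
Every term is nonnegative, and is at least $e^{-T}D_{ij}^2$ when both rates are at most $T$. The other entries contribute at most $T^{-2}\sum_{ij}(\Lambda_{ij}^4+\Lambda_{ij}'^4)=T^{-2}O_P(n^2)$ to $\|D\|_F^2$. Thus $\|D\|_F=o_P(n)$. The first $L$ communities of $G$ and of $G'$ contribute a matrix of rank at most $2L$ to $D$, so
\[
\|D\|_*\le\sqrt{2L}\,\|D\|_F+\sum_{l>L}\big(r_l|v_l|^2+r'_l|v'_l|^2\big).
\]
Divide by $n$, and let $n\to\infty$ and then $L\to\infty$.

Let $D=D_+-D_-$ be the spectral decomposition into positive semidefinite parts. The trace of $D_++D_-$ is $o_P(n)$. For $\delta_n\to0$ slowly enough, only $o_P(n)$ nodes have $(D_++D_-)_{ii}>\delta_n$, and on the others $\|D\|_S\le2\delta_n$. This gives an admissible set. The comparisons of sets hold because $\sum_i|D_{ii}|=o_P(n)$, because $r_k|v|^2=o_P(n)$ when $\lambda<\infty$, and because $\Lambda_{11}$ has no atoms given the weights.

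Whp $\Lambda'_{ii}\le2B$ on $\cN$. For count data we then have $D=W-W'$ on $\cN\times\cN$. For binary data,
\[
W-W'=(1-e^{-D})-(1-e^{-D})\circ W'.
\]
The exponential series gives $\|1-e^{-D}\|_S=o_P(1)$ and $\|1-e^{-D}-D\|=o_P(1)\|D\|$. Both norm bounds follow.
\end{proof}

The last lemma concerns a Gaussian model with a single spike. Set
\[
\Phi(\lambda)=\frac12\sup_{0\le h\le1}\Big\{\lambda^2\langle h,\cJ h\rangle-\int\varphi(h)\Big\},
\]
so that $\Phi(\lambda)=0$ for $\lambda\le\lambda_c$ and $\Phi(\lambda)>0$ for $\lambda>\lambda_c$. We use the following case of \citet[Theorem 1]{Behne2022}. Partition the nodes into a fixed number of groups with limiting proportions $\beta_a>0$. For $i$ in group $a$ and $j$ in group $a'$, let $Y_{ij}=\sqrt{s_{aa'}/n}\,u_iu_j+g_{ij}$, where $s_{aa'}\ge0$ and the $n^2$ variables $g_{ij}$ are iid standard Gaussian. Then the Kullback--Leibler divergence of the law of $Y$ from that of $g$, divided by $n$, converges to
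\begin{equation}\label{eq:BR}
\frac12\sup_{0\le h_a\le1}\Big\{\sum_{a,a'}\beta_a\beta_{a'}s_{aa'}h_ah_{a'}-\sum_a\beta_a\varphi(h_a)\Big\}.
\end{equation}
Their theorem requires only a unit second moment and a finite fourth moment of the $u_i$.

Suppose $\lambda<\infty$, condition on the weights, and write $J^0=J(\Lambda^0)$. For $\theta\ge0$, define
\begin{equation}\label{eq:Hg}
H_{\lambda,\theta}(x)=\frac\lambda{\sqrt n}\sum_{ij}\sqrt{J^0_{ij}}\,g_{ij}x_ix_j+\frac1n\sum_{ij}J^0_{ij}\Big(\lambda\theta\,u_iu_jx_ix_j-\frac{\lambda^2}2x_i^2x_j^2\Big)
\end{equation}
and $\cZ_{\lambda,\theta}(\cE)=\int_\cE e^{H_{\lambda,\theta}}d\pi$. Then $\cZ_{\lambda,\theta}=\cZ_{\lambda,\theta}(\mathbb R^n)$ is the likelihood ratio of signal strength $\lambda$ against strength $0$, evaluated at the data $Y_{ij}=\theta(J^0_{ij}/n)^{1/2}u_iu_j+g_{ij}$. Call a set $\cE=\cE(u)\subset\mathbb R^n$ \emph{rare} if $\pi(\cE)\le e^{-cn}$ for a constant $c>0$.

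\begin{lemma}\label{lem:gauss}
For each $\theta\ge0$, both $n^{-1}\log\cZ_{\theta,\theta}$ and $n^{-1}\log\cZ_{\theta,\theta}(\cT)$ converge to $\Phi(\theta)$ in probability. If $\lambda<\lambda_c$ and $\cE$ is rare, then $\cZ_{\lambda,\lambda}(\cE)\le e^{-c'n}$ whp, for some $c'>0$.
\end{lemma}

\begin{proof}
Write $\cZ=\cZ_{\theta,\theta}$. Given $\Lambda^0$, the mean of $\log\cZ$ is a Kullback--Leibler divergence. Its derivative with respect to the signal-to-noise ratio $\theta^2J^0_{ij}/n$ is $\frac12\E[\E(u_iu_j\mid Y)^2]\in[0,C]$ \citep{Guo2005}. Approximate the kernel of $\cJ$ in $L^1$ by a nonnegative symmetric step kernel, on a finite partition involving finitely many coordinates. This changes the normalized divergence by an arbitrarily small amount, in mean. It also changes $\Phi$ by an arbitrarily small amount, because $0\le h\le1$. For a step kernel, convexity of $\varphi$ reduces $\Phi$ to \eqref{eq:BR}. Hence $n^{-1}\E[\log\cZ\mid\Lambda^0]\to\Phi(\theta)$ in probability.

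The ratio $\cZ(\cT)/\cZ$ is the posterior probability of $\cT$, and has mean $\pi(\cT)\to1$. When $\max_i|u_i|\le\log^2n$, the function $\log\cZ(\cT)$ is $\tO(n^{-1/2})$-Lipschitz in each $g_{ij}$ and $\tO(1)$-Lipschitz in each $u_i$. Given this event and $\Lambda^0$, its variance is $\tO(n)$ by the Efron--Stein inequality. So $n^{-1}\log\cZ$ concentrates given $\Lambda^0$. It is also uniformly integrable. Indeed $\E[1/\cZ]=\E[\cZ e^{-H_{\theta,\theta}(u)}]=1$, so $-t\le\log\cZ\le H_{\theta,\theta}(u)+t$ with probability at least $1-2e^{-t}$, and $H_{\theta,\theta}(u)/n$ is bounded in $L^2$. This proves the first statement.

For the second, take $\beta>1$ with $\beta\lambda<\lambda_c$. Since $H_{\lambda,\theta}$ is affine in $\theta$, H\"older's inequality gives
\[
\cZ_{\lambda,\lambda}(\cE)\le\cZ_{\lambda,0}(\cE)^{1-1/\beta}\,\cZ_{\lambda,\beta\lambda}^{1/\beta}.
\]
Here $\E\cZ_{\lambda,0}(\cE)\le e^{-cn}$. The likelihood ratio $\cZ_{\lambda,\beta\lambda}/\cZ_{\beta\lambda,\beta\lambda}$ has mean one, and $\log\cZ_{\beta\lambda,\beta\lambda}=o_P(n)$. Markov's inequality concludes the proof.
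\end{proof}

\subsection{Reduction to one centred community}

\begin{proposition}\label{prop:reduce}
Condition on the weights and suppose $\lambda<\infty$. There are a $\sigma$-field $\cF\supset\sigma(r,A)$ and an $\cF$-measurable function $\widetilde H$ on $\mathbb R^n$ such that the conditional density $p(\cdot\mid\cF)$ of $u$ with respect to $\pi$ satisfies
\begin{equation}\label{eq:dens}
\log p(u\mid\cF)\le\widetilde H(u)-n\Phi(\lambda)+o_P(n),\qquad\widetilde H(u)=\tfrac12n\lambda^2\bar J+o_P(n).
\end{equation}
If $\lambda<\lambda_c$ and $\cE$ is rare, then $\int_{\cE\cap\cT}e^{\widetilde H}d\pi\le e^{-c'n}$ whp, for some $c'>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: absorbing the degrees.} With $w_i=v_i/\alpha-1/2$, we have $v_iv_j=\alpha u_iu_j+\alpha^2(w_i+w_j)$. We move the second term into the largest communities. Let $M=M_n\to\infty$ so slowly that $M<k$, $M\le\log n$ and $r_M\ge1/\log n$. Set
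\[
\epsilon_l=\frac{r_k}{Mr_l},\qquad\tilde v_{il}=v_{il}(1+\epsilon_lw_i)\quad(l\le M),\qquad\tilde v_{il}=v_{il}\quad(l>M,\ l\ne k).
\]
These are positive for large $n$, since $w_i\ge-1/2$ and $\epsilon_l=O(n^{-1/2}\log n)$. Let $\widetilde\Lambda=\sum_{l\ne k}r_l\tilde v_l\tilde v_l^\intercal$. Expanding,
\[
\Lambda_{ij}-\widetilde\Lambda_{ij}=\alpha r_ku_iu_j+r_k(w_i+w_j)\Big(\alpha^2-\frac1M\sum_{l\le M}v_{il}v_{jl}\Big)-w_iw_j\sum_{l\le M}r_l\epsilon_l^2v_{il}v_{jl}.
\]
Therefore
\begin{equation}\label{eq:centred}
\Lambda-\widetilde\Lambda=n^{-1/2}(\lambda uu^\intercal+E),
\end{equation}
where, in every $L^p$ with $p<\infty$, the off-diagonal entries of $E$ tend to zero and the diagonal entries are bounded. In particular $\Lambda$, $\widetilde\Lambda$ and $\Lambda^0$ differ entrywise by $\tO(n^{-1/2})$.

Take $\cF=\sigma(r,\tilde v,A)$. With the score matrices $S=A/\mu(\Lambda)-1$ and $\widetilde S=A/\mu(\widetilde\Lambda)-1$, define
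\[
\widetilde H(x)=\frac\lambda{\sqrt n}x^\intercal\widetilde Sx-\frac{\lambda^2}{2n}\sum_{ij}J(\widetilde\Lambda_{ij})x_i^2x_j^2,\qquad\widetilde\cZ(\cE)=\int_{\cE\cap\cT}e^{\widetilde H}d\pi.
\]

\emph{Step 2: comparison with the Gaussian model.} We have $\widetilde S=S+\Xi+S\circ\Xi$, where $\Xi=\mu(\Lambda)/\mu(\widetilde\Lambda)-1$ has entries $J^0_{ij}(\Lambda_{ij}-\widetilde\Lambda_{ij})+\tO(n^{-1})$. By \eqref{eq:centred} and H\"older's inequality,
\[
\|\Xi-\lambda n^{-1/2}J^0\circ uu^\intercal\|_F=o_P(\sqrt n).
\]
Given $G$, the entries of $S\circ\Xi$ are independent and centred, so $\|S\circ\Xi\|=\tO(1)$ by Lata{\l}a's bound. Let $H$ be the function \eqref{eq:Hg} with $\theta=\lambda$ and with $S_{ij}$ in place of $(J^0_{ij})^{1/2}g_{ij}$. Since $|x|^2\le2n$ on $\cT$, we obtain $\sup_\cT|\widetilde H-H|=o_P(n)$. As $u^\intercal Su=O_P(n)$, the law of large numbers gives the second part of \eqref{eq:dens}.

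Given $G$, the $S_{ij}$ are independent and centred, with variances $J^0_{ij}+\tO(n^{-1/2})$ and third absolute moments $\tO(1)$. Let $\cE$ depend only on $u$, with $\pi(\cE\cap\cT)>0$. For $d=1,2,3$, the $d$th derivative of $\log\int_{\cE\cap\cT}e^Hd\pi$ in one entry $S_{ij}$ is a cumulant of $\lambda x_ix_j/\sqrt n$ under a law on $\cT$, and so is $\tO(n^{-d/2})$. Replacing the entries by their Gaussian counterparts one at a time therefore changes the conditional mean by $\tO(\sqrt n)$. Both conditional variances are $\tO(n)$ by the Efron--Stein inequality. Thus
\begin{equation}\label{eq:univ}
\log\widetilde\cZ(\cE)=\log\cZ_{\lambda,\lambda}(\cE\cap\cT)+o_P(n).
\end{equation}
With Lemma~\ref{lem:gauss}, this proves the statement on rare sets, and shows that $\log\widetilde\cZ(\cT)=n\Phi(\lambda)+o_P(n)$.

\emph{Step 3: the conditional density.} Let $\mathbb Q$ be the law of $(u,\tilde v,A)$ under which $\tilde v$ has iid entries from $F$, the network has rates $\widetilde\Lambda$, and $u\sim\pi$ is independent of both. The true law has density
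\[
L=\prod_{i\le n,\,l\le M}(1+\epsilon_lw_i)^{-\alpha}e^{\tilde v_{il}-v_{il}}\cdot\frac{p(A\mid\Lambda)}{p(A\mid\widetilde\Lambda)}
\]
with respect to $\mathbb Q$. So $p(u\mid\cF)=L/\bar L$, where $\bar L=\E_{\mathbb Q}[L\mid\cF]$. Under the true law, the logarithm of the product is $\tO(\sqrt n)$. By Taylor expansion, given $G$, the logarithm of the last factor has mean $\frac12\sum_{ij}J^0_{ij}(\Lambda_{ij}-\widetilde\Lambda_{ij})^2+\tO(\sqrt n)$ and variance $\tO(n)$. By \eqref{eq:centred},
\[
\log L=\tfrac12n\lambda^2\bar J+o_P(n)=\widetilde H(u)+o_P(n).
\]
The event $\Omega=\{\min_{ij}\widetilde\Lambda_{ij}\ge n^{-1/10}\}$ holds whp. On $\Omega$, for $|t|\le n^{-1/3}$, both observation models satisfy
\[
\log\E_{\mathbb Q}[e^{t\widetilde S_{ij}}\mid\tilde v]\le\tfrac12t^2J(\widetilde\Lambda_{ij})+C|t|^3n^{3/10}.
\]
Taking $t=\lambda x_ix_j/\sqrt n$ with $x\in\cT$ gives
\[
\E[\one_\Omega\widetilde\cZ(\cT)/\bar L]\le\E_{\mathbb Q}[\one_\Omega\widetilde\cZ(\cT)]\le e^{o(n)}.
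\]
By Markov's inequality, $\log\bar L\ge n\Phi(\lambda)-o_P(n)$. This proves \eqref{eq:dens}.
\end{proof}

We add the independent randomness of estimators and posterior draws to $\cF$. This does not change $p(\cdot\mid\cF)$, and makes $\mathcal L_n$ and $G'$ measurable with respect to $\cF$.

\subsection{Proof of Theorem~\ref{th:main}(i) and (iv)}

Condition on the weights. For (i), fix $s$ and let $\chi(x)$ be the vector with entries $\one\{x_i>s\}-\P(U>s)$. The vectors of $\mathcal L_n$ have $e^{o(n)}$ cores in total, including the empty set. Let $C$ be one that maximizes $\langle\chi(u),\one_C\rangle$. By the Glivenko--Cantelli theorem and monotonicity in $s$, it suffices to show that $\E\langle\chi(u),\one_C\rangle=o(n)$ for each $s$.

Let $u^*$ be a conditionally independent copy of $u$ given $(\cF,C)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:replica}
\E\langle\chi(u),\chi(u^*)\rangle=\E\big|\E[\chi(u)\mid\cF,C]\big|^2\ge n^{-1}\big(\E\langle\chi(u),\one_C\rangle\big)^2.
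\end{equation}
Fix $\epsilon>0$. The set $\cE=\{x:\langle\chi(u),\chi(x)\rangle\ge\epsilon n\}$ is rare, by Hoeffding's inequality. Take $c'$ from Proposition~\ref{prop:reduce}. Given $\cF$, the set $C$ has $e^{o(n)}$ possible values, so whp its realized value has conditional probability at least $e^{-c'n/4}$. By \eqref{eq:dens}, $u$ then belongs whp to
\[
\mathcal G=\{x\in\cT:p(x\mid\cF,C)\le e^{\widetilde H(x)+c'n/2}\}.
\]
This set is $(\cF,C)$-measurable, so it also contains $u^*$ whp. Moreover, whp,
\[
\P(u^*\in\mathcal G\cap\cE\mid\cF,u)\le e^{c'n/2}\int_{\cE\cap\cT}e^{\widetilde H}d\pi\le e^{-c'n/2}.
\]
Hence $\P(u^*\in\cE)\to0$, and the left side of \eqref{eq:replica} is at most $\epsilon n+o(n)$. This proves (i).

For (iv), \eqref{eq:dens} gives $p(u\mid\cF)\le e^{Kn}$ whp, for some $K$. By Markov's inequality, any ball of radius $\epsilon\sqrt n$ has $\pi$-measure at most $(e\sup_y\E e^{-(U-y)^2/\epsilon^2})^n$. Since $U$ has no atoms, this is at most $e^{-(K+1)n}$ for small $\epsilon$. Whp, $u$ therefore lies outside any $\cF$-measurable union of $e^{o(n)}$ such balls.\qed

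\subsection{From a posterior draw to a subspace}

\begin{proposition}\label{prop:subspace}
Suppose $\lambda_c<\lambda<\infty$. Let the integer $B$ be large enough, depending on the weights, and let $\cN$ be any admissible set for $G'$. There are a small family $\mathfrak V'$, which is a function of $G'$ once the tuning parameters are fixed, and a unit vector $\xi$ with the following properties. Whp, $\xi$ is supported on $\cN$, is orthogonal to $\one$, and lies in a member of $\mathfrak V'$. Moreover $\langle\xi,u\rangle/\sqrt n$ is bounded away from zero in probability, and $\sum_{i\in\cN}(\Lambda\xi)_i^2=O_P(n)$.
\end{proposition}

\begin{proof}
\emph{Step 1: a test function.} For a function $f$, write $\E_Bf=\E_r[f(\Lambda_{12})\one\{\Lambda_{11}\le B,\Lambda_{22}\le B\}]$. This is integration against a finite measure on $[0,B]$. We have
\[
\lambda q-\frac{q^2}{2J}=\frac{\lambda^2J}2-\frac{(q-\lambda J)^2}{2J},
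\]
where $1/J$ is bounded on $[0,B]$, and polynomials are dense in $L^2$. For large $B$ we can therefore choose a polynomial $q$, with rational coefficients, such that
\begin{equation}\label{eq:q}
\E_B\Big[\lambda q-\frac{q^2}{2J}\Big]\ge\frac{\lambda^2\bar J}2-\frac{\Phi(\lambda)}2.
\end{equation}
Let $Q$ be the primitive of $q$ that vanishes at zero.

Let $\mathfrak N'$ consist of the subsets of $\{i:\Lambda'_{ii}\le2B\}$ that differ from $\{i:\Lambda'_{ii}\le B\}$ in at most $\delta_nn$ nodes. For $\delta_n\to0$ slowly enough, it has $e^{o(n)}$ members and contains $\cN$ whp. For $N\in\mathfrak N'$, set
\[
T_N(x)=\frac1{\sqrt n}\sum_{i,j\in N}q(\Lambda'_{ij})W'_{ij}x_ix_j-\frac1{2n}\sum_{i,j\in N}\frac{q(\Lambda'_{ij})^2}{J(\Lambda'_{ij})}x_i^2x_j^2.
\]
Given $G'$, the network follows the model with rates $\Lambda'$. By \eqref{eq:mgf}, the variable $\Sigma=\sum_{N\in\mathfrak N'}\int_\cT e^{T_N}d\pi$ has mean at most $e^{o(n)}$. The functions $T_N$ are $\cF$-measurable, so
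\[
\E\Big[\one_\cT(u)\sum_{N\in\mathfrak N'}\frac{e^{T_N(u)}}{p(u\mid\cF)}\,\Big|\,\cF\Big]\le\Sigma.
\]
Markov's inequality and \eqref{eq:dens} give
\begin{equation}\label{eq:DV}
n^{-1}T_\cN(u)\le\tfrac12\lambda^2\bar J-\Phi(\lambda)+o_P(1).
\end{equation}

\emph{Step 2: evaluating the test function.} From now on, restrict all matrices to $\cN\times\cN$. The matrices $D$, $r_kvv^\intercal$ and $\Delta=\Lambda'-\Lambda^0=D+r_kvv^\intercal$ have operator norm $O_P(\sqrt n)$ and Schur norm $o_P(1)$. The matrices $\Lambda$, $\Lambda'$ and $\Lambda^0$ have Schur norm at most $2B$ whp. By submultiplicativity, $q(\Lambda)$, $q(\Lambda')$ and $q(\Lambda^0+t\Delta)$, $0\le t\le1$, have bounded Schur norm and differ by $o_P(1)$ in that norm. Also
\[
Q(\Lambda')-Q(\Lambda^0)=\Delta\circ\int_0^1q(\Lambda^0+t\Delta)\,dt,
\]
which has operator norm $O_P(\sqrt n)$. By Lemma~\ref{lem:compare}, up to a matrix of operator norm $o_P(\sqrt n)$,
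\[
q(\Lambda')\circ W'=q(\Lambda)\circ W+r_k\,q(\Lambda^0)\circ vv^\intercal-\{Q(\Lambda')-Q(\Lambda^0)\}.
\]
Evaluate these quadratic forms at $y=u\circ\one_\cN$. The first two matrices on the right also have norm $O_P(\sqrt n)$ on $\cN^0\times\cN^0$. In these two terms we may thus replace $y$ by $u\circ\one_{\cN^0}$, which is at distance $o_P(\sqrt n)$ from $y$, with error $o_P(n^{3/2})$. The first form is then centred given $G$, and is $O_P(n)$. The second is $n^{3/2}(\lambda\E_Bq+o_P(1))$, because $u$ is independent of $\Lambda^0$ and $\E u_iv_i=\sqrt\alpha$. Likewise, the second sum in $T_\cN(u)$ is $n^2(\E_B[q^2/J]+o_P(1))$. Combining \eqref{eq:q} and \eqref{eq:DV},
\begin{equation}\label{eq:energy}
y^\intercal\{Q(\Lambda')-Q(\Lambda^0)\}y\ge\big(\tfrac12\Phi(\lambda)-o_P(1)\big)n^{3/2}.
\end{equation}

\emph{Step 3: the subspace.} For $N\in\mathfrak N'$, restrict $\Lambda'$ and $Q(\Lambda')$ to $N\times N$. Let $V'(N)$ be spanned by $\one_N$ and by the eigenvectors of these two matrices whose eigenvalues exceed $n^{1/4}$ in absolute value. The matrices have bounded Schur norm, hence nuclear norm $O(n)$, so $\dim V'(N)=O(n^{3/4})$. These subspaces form the small family $\mathfrak V'$.

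Define $V^0(N)$ in the same way from $\Lambda^0$, for the subsets $N$ of $\cN^0$ that omit at most $\delta_nn$ of its nodes. This is a small family independent of $u$. By Lemma~\ref{lem:small}, $\bar y=y-P_{V^0(\cN)}y$ satisfies $|\bar y-y|=o_P(\sqrt n)$. So \eqref{eq:energy} holds for $\bar y$ as well. By construction, $|\Lambda^0\bar y|$ and $|Q(\Lambda^0)\bar y|$ are at most $n^{1/4}|\bar y|$. Hence $|\Lambda'\bar y|$ and $|Q(\Lambda')\bar y|$ are $O_P(n)$.

Put $z=P_{V'(\cN)}\bar y$. Then
\[
\big(\tfrac12\Phi(\lambda)-o_P(1)\big)n^{3/2}\le\bar y^\intercal Q(\Lambda')\bar y\le|z|\,|Q(\Lambda')\bar y|+n^{1/4}|\bar y|^2,
\]
so $|z|/\sqrt n$ is bounded away from zero in probability. Take $\xi=z/|z|$. Both subspaces contain $\one_\cN$, so $\langle\xi,\one\rangle=0$. Next, $\langle\xi,u\rangle=\langle\xi,y\rangle=|z|+o_P(\sqrt n)$. Finally $|\Lambda'z|\le|\Lambda'\bar y|+n^{1/4}|\bar y|=O_P(n)$, and $\|D\|=O_P(\sqrt n)$ gives the bound on $\Lambda\xi$.
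\end{proof}

\subsection{Proof of Theorem~\ref{th:main}(ii) and (iii)}

\begin{proof}[Proof of (ii) for $\lambda<\infty$]
\emph{Step 1: splitting the nodes.} Choose a rational $\epsilon\in(0,c_0/8)$ with $\lambda\sqrt{1-\epsilon}>\lambda_c$. Let $I_0$ consist of the first $\lfloor(1-\epsilon)n\rfloor$ nodes and $I_1$ of the others. Let $G''$ be a further posterior draw, based only on the subnetwork on $I_0$. This splitting is a device of the proof; $G'$ is still based on the whole network.

Choose an integer $B$ large enough for Proposition~\ref{prop:subspace} to apply to the subnetwork, and such that $\P_r(\Lambda_{11}>B)\le c_0/8$. By Lemma~\ref{lem:compare}, there is a set $\cN$, admissible for $G'$, such that $\cN\cap I_0$ is admissible for $G''$. The proposition gives a unit vector $\xi$ supported on $\cN\cap I_0$, which lies in a small family determined by $G''$.

By Lemma~\ref{lem:geom}(a), $\Lambda\xi=f_b+R\xi$ and $\Lambda'\xi=f'_{b'}+R'\xi$. Both vectors have norm $O_P(\sqrt n)$ on $\cN\cap I_0$, so Lemma~\ref{lem:geom}(c) shows that $|b|$ and $|b'|$ are $O_P(1)$. Since $kr_k\le\sum_lr_l$, we have $k=O(\sqrt n)$, and $k\le m$ for large $n$. As $\xi\perp\one$, the coefficient $b_k=\alpha r_k\langle u,\xi\rangle$ is bounded away from zero in probability. Outside an event of arbitrarily small probability, we may thus assume that
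\[
b_k\ge c,\qquad|b|\le C,\qquad|b'|\le C,
\]
for deterministic constants $c,C>0$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:match}
f'_{b'}(i)=f_b(i)+(W\xi)_i-(W'\xi)_i+e_i\quad(i\in\cN),\qquad|e|=o_P(\sqrt n).
\end{equation}

\emph{Step 2: terms with light tails.} Let $\widehat\P$ denote frequency over $i\in I_1$. Set $\theta=24\sqrt\alpha/c$ and $\eta=\sqrt\alpha/(2\theta)$. Let $\mathcal B=\{1\le l\le m:|b'_l|>\eta\}$, which has at most $L=C^2/\eta^2$ elements. Let $\hat b$ be $b'$ with these coordinates set to zero. We claim that there is a constant $K$ such that, for each fixed $s>0$,
\begin{equation}\label{eq:tails}
\widehat\P(|W\xi|>s)+\widehat\P(|W'\xi|>s)+\widehat\P(f'_{\hat b}>s)\le Ke^{-\theta s}+o_P(1).
\end{equation}
For the third term, $\log\E e^{tU}\le t^2$ when $|t|\le\sqrt\alpha/2$. So $\E e^{\theta X_{\hat b}}\le e^{\theta C+\theta^2C^2}$ for each value of $\hat b$, and Lemma~\ref{lem:geom}(b) applies.

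For the first term, condition on $G$, on the subnetwork and on $G''$. This fixes a net of $e^{o(n)}$ unit vectors supported on $I_0$. For each point $\xi_0$ of the net, the variables $(W\xi_0)_i$, $i\in I_1$, are independent, and $\E e^{\theta|(W\xi_0)_i|}$ is bounded by \eqref{eq:mgf}. Hoeffding's inequality and a union bound give $\widehat\P(|W\xi_0|>s-1)\le K'e^{-\theta s}+o_P(1)$ uniformly over the net. If $\xi_0$ is the point closest to $\xi$, then $|W(\xi-\xi_0)|=o_P(\sqrt n)$, so only $o_P(n)$ entries differ by more than one. This bounds the first term. The second is bounded in the same way, because $(G',A,G'')$ and $(G,A,G'')$ have the same law and the bound is uniform over the family.

\emph{Step 3: the core of the true community.} Let $\nu(t)=\P(U>t)$, which is at least $e^{-2\sqrt\alpha t}$ for large $t$. Take $t$ large and $s=ct/8$. Then $Ke^{-\theta s}=Ke^{-3\sqrt\alpha t}\le\nu(t)/8$. Consider the nodes of $I_1$ such that
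\[
u_i>t,\qquad|f_b(i)-b_ku_i|\le2C,\qquad i\in\cN^0.
\]
For fixed $b$, the first condition is independent of the other two. By Chebyshev's inequality and Lemma~\ref{lem:geom}(b), these nodes have frequency at least $5\nu(t)/8-o_P(1)$. Remove those counted in \eqref{eq:tails}, those outside $\cN$ and those with $|e_i|>1$. A frequency at least $\nu(t)/2-o_P(1)$ remains. By \eqref{eq:match}, each remaining node satisfies
\[
\sum_{l\in\mathcal B}b'_lu'_{il}\ge ct-2C-3s-1\ge ct/2,
\]
if $t$ is large. Hence $|u'_{il}|>c't$ for some $l\in\mathcal B$, where $c'=c/(3CL)$. Since $u'_{il}\ge-\sqrt\alpha$, this means that $u'_{il}>c't$, for large $t$. By the pigeonhole principle, one index $l\in\mathcal B$ satisfies
\[
\frac1n\#\{i:u_i>t,\ u'_{il}>c't\}\ge\frac{\epsilon\nu(t)}{2L}-o_P(1).
\]
The product of the two marginal frequencies is $\nu(t)\nu(c't)+o_P(1)$, uniformly in $l\le m$. The constants $L$ and $c'$ do not depend on $t$, so we can fix $t$ with $\nu(c't)\le\epsilon/(4L)$. Then $\ov(v,v'_l)\ge\epsilon\nu(t)/(4L)-o_P(1)$.
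\end{proof}

\begin{proof}[Proof of (iii), and of (ii) for $\lambda=\infty$]
Again $k\le m$ for large $n$. Take a large $B$ and an admissible set $\cN$. Project $u\circ\one_\cN$ on the orthogonal complement of $\one_\cN$ and of the vectors $u_l\circ\one_\cN$, $l\le m$, $l\ne k$. By Lemma~\ref{lem:geom}(c), the projection has norm at least $\sqrt{c_0n}/4$ whp. Let $\xi$ be the corresponding unit vector. Lemma~\ref{lem:geom}(a) gives
\[
\Lambda\xi=b_0\one+b_ku+R\xi,\qquad b_k=\alpha r_k\langle u,\xi\rangle\to\infty.
\]
On $\cN$, the vector $\Lambda'\xi-\Lambda\xi$ has norm $O_P(\sqrt n)$. Apply Lemma~\ref{lem:geom}(a) to $G'$ and divide by $b_k$. We obtain a vector $b'$ such that $u-f'_{b'}$ has norm $o_P(\sqrt n)$ on $\cN$. Since $B$ is arbitrarily large, $b'$ can be chosen so that
\[
\frac1n\sum_{i=1}^n\min\{1,|u_i-f'_{b'}(i)|\}\to0\quad\text{in probability.}
\]
By Lemma~\ref{lem:geom}(b), the law of $X_b$, evaluated at $b=b'$, converges weakly to that of $U$, in probability. By \eqref{eq:PZ}, $|b'|$ is bounded whp. The fourth moments of these laws are then bounded, so their first three moments converge. Since $\E U^3=2/\sqrt\alpha\ne0$, this gives
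\[
b'_0\to0,\qquad\sum_{l\ge1}b_l'^2\to1,\qquad\sum_{l\ge1}b_l'^3\to1.
\]
Hence one coordinate $b'_l$ tends to one, and the Euclidean norm of the others tends to zero. By Lemma~\ref{lem:geom}(b) again, $n^{-1}\sum_i\min\{1,|u_i-u'_{il}|\}\to0$. The empirical fourth moments of $u$ and of $u'_1,\ldots,u'_m$ are simultaneously bounded whp, by Chebyshev's inequality and $m=o(n)$. Therefore $|u-u'_l|^2/n\to0$ in probability, which is (iii). Taking both cores at the median of $F$ gives $\ov(v,v'_l)\ge1/4-o_P(1)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{th:spectral} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{th:spectral}]
Let $Y=\sqrt s\,U+Z$ and $\gamma(s)=\E[\E(U\mid Y)^2]$. The function $\gamma$ is nondecreasing, and $2\psi(s)=\int_0^s\gamma$ \citep{Guo2005}. If $\gamma(s)\le Ks$ for all $s$, then $\varphi(h)\ge h^2/(2K)$, and \eqref{eq:lc} gives
\begin{equation}\label{eq:K}
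\lambda_c^2\ge\lambda_\star^2/K.
\end{equation}

We represent $\gamma$ through a Stein kernel, in the spirit of \citet{Nourdin2014}. With $\widetilde U=1+U/\sqrt\alpha$, the gamma law satisfies $\E[Uf(U)]=\E[\widetilde Uf'(U)]$. Let $\He_j$ be the monic Hermite polynomials and $a_j=\E[U\He_j(Z)\mid Y]$. Integrating by parts against a smooth function of $Y$, first in $U$ and then in $Z$, we find
\begin{equation}\label{eq:stein}
a_j=\sqrt s\,\E[\widetilde U\He_{j+1}(Z)\mid Y]=\sqrt s\,\E[\He_{j+1}(Z)\mid Y]+\sqrt{s/\alpha}\;a_{j+1}.
\end{equation}
For $j=0$, the first equality gives $\gamma(s)\le s\E\widetilde U^2=s(1+1/\alpha)$. By \eqref{eq:K}, this is the lower bound of the theorem. The second equality gives $(1+s)a_0=\sqrt s\,Y+\sqrt{s/\alpha}\,a_1$. Since $\E[a_1Y]=\E[UZY]=0$,
\begin{equation}\label{eq:gamma}
\gamma(s)=\frac s{1+s}+\frac{s\,\E a_1^2}{\alpha(1+s)^2}.
\end{equation}

Let $\alpha\ge2$. By \eqref{eq:stein} with $j=1$ and $j=2$, we have $a_1=\E[\zeta\mid Y]$, where
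\[
\zeta=\sqrt s\,\He_2(Z)+\frac s{\sqrt\alpha}\widetilde U\He_3(Z),\qquad2s\le\E\zeta^2=2s+\frac{6(\alpha+1)}{\alpha^2}s^2\le2s+\frac92s^2.
\]
Also $a_1=\E[UZ\mid Y]$, where $UZ$ has variance one and is orthogonal to $\zeta$. Therefore
\[
\E a_1^2\le\min_t\E\{tUZ+(1-t)\zeta\}^2=\frac{\E\zeta^2}{1+\E\zeta^2}\le\frac{2s+9s^2/2}{1+2s}\le2s(1+s).
\]
Now \eqref{eq:gamma} gives $\gamma(s)\le s$ for all $s$, and \eqref{eq:K} gives $\lambda_c\ge\lambda_\star$.

For any $\alpha$, we have $\E a_1=0$, $\E[a_1Y^2]=2\sqrt s$ and $\operatorname{Var}(Y^2)=2+O(s)$ as $s\to0$. The Cauchy--Schwarz inequality gives $\E a_1^2\ge2s-O(s^2)$. By \eqref{eq:gamma}, $\gamma(s)\ge s+ds^2-O(s^3)$, where $d=2/\alpha-1$. For small $h$, the supremum defining $\varphi(h)$ is thus attained at some $s\le2h$, and
\[
\varphi(h)\le\frac{h^2}2-\frac{dh^3}3+O(h^4).
\]
The operator $\cJ$ is compact, with a positive symmetric kernel. It has a nonnegative unit eigenfunction $\phi$ with eigenvalue $\|\cJ\|$. The eigenvalue equation and the moment bounds on the kernel show that $\phi$ has finite moments of all orders. Inserting $h=\epsilon\phi\one\{\phi\le\epsilon^{-1/2}\}$ in \eqref{eq:lc} gives, as $\epsilon\to0$,
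\[
\lambda_c^2\le\lambda_\star^2\Big(1-\frac{2d\epsilon}3\int\phi^3+O(\epsilon^2)\Big).
\]
Hence $\lambda_c\le\lambda_\star$, and the inequality is strict when $d>0$, that is, when $\alpha<2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By the strong law for Poisson processes, $N(x)=\#\{k:r_k>x\}\sim\overline\rho(x)$ almost surely as $x\to0$. Theorem~\ref{th:spectral} gives $0<\lambda_c<\infty$. This yields the equivalent of $K_n^\star$, and also $N(y/(\alpha\sqrt n))/K_n^\star\to(\lambda_c/y)^\sigma$ for every $y>0$. Now $r_k>x$ if and only if $k\le N(x)$. If $\sigma>0$, it follows that $\alpha r_{k_n}\sqrt n\to\lambda_ct^{-1/\sigma}$. If $\sigma=0$, the limit is $\infty$ for $t<1$ and $0$ for $t>1$. Apply Theorem~\ref{th:main}.
\end{proof}

\end{document}
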